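\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\cer}{\mathbf{cer}_\theta}
\newcommand{\hcer}{\widehat{\mathbf{cer}}}
\newcommand{\hoer}{\widehat{\mathbf{oer}}}
\newcommand{\hp}{\widehat{\mathbf{p}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}

\title{Identifying Non-Cooperative Dialogue: A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dialogue agent that is good at its task can also recognize an interlocutor who obstructs that task. \citet{sicilia} make this precise with a bound on the error of identifying non-cooperation, which they derive from the Vapnik--Chervonenkis (VC) uniform convergence theorem. We give a short, self-contained proof. One observation about a single detector accounts for the observed terms of the bound. One double count accounts for the generalization term, with no symmetrization and no integration of tails. The printed statement omits a necessary condition on the sample size, as we show by example. For sample size $m$ and VC-dimension $d$, we obtain the printed bound, with its exact constant, at every confidence level when $m\ge 51d$, and at every confidence level of at least $50\%$ when $m\ge d/2$. We also improve the dependence on the failure probability from polynomial to logarithmic.
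\end{abstract}

\section{Introduction}

Not every user of a dialogue system wants it to succeed. \citet{sicilia} model this with a guessing game. A question-player tries to find a secret object by querying an answer-player, who may or may not be cooperative. Afterwards, the question-player must name the object and also say which kind of partner it had. Their main result (Theorem~4.1 of that paper) bounds the true error on the second task by errors observed on the first.

The original proof has two parts. It splits a sample error by cooperation label and applies a triangle inequality in each direction. It then passes from sample error to true error by citing a VC theorem, which is where most of the work lies. This leads to our question:
\begin{quote}
\textit{Can the whole bound, including its generalization term, be proved by a short and direct argument?}
\end{quote}

We answer with two ideas. First, two of the three observed terms in the bound combine into the error rate of one rule: report non-cooperation exactly when the object is guessed wrongly. The third term is the price of not knowing the true object. Second, let each hypothesis pick its own sample from a stream, by discarding some of the examples it misclassifies. Call a sample \textit{stable} if the hypothesis learned from it picks that same sample. The expected number of stable samples can be computed exactly, and it is exponentially large if the learner overfits. On the other hand, a class of small VC-dimension cannot pick many different samples.

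We do not prove the printed statement word for word, because it is false when the sample is too small (Prop.~\ref{prop:false}). Section~\ref{sec:range} says exactly which parameters we cover.

\section{Related Works}

\paragraph{Identifying Non-Cooperation.}
The model, the bound, and the idea of comparing the learned detector with the disagreement of two object hypotheses are due to \citet{sicilia}. They build on the symmetric difference class and the triangle inequality arguments of \citet{bendavid}. Our first step shortens their calculation and uses the same detector. We know of no later proof of their theorem.

\paragraph{Proofs of VC Bounds.}
The generalization term in the original proof is taken from Theorem~6.11 of \citet{ssbd}. Like the argument of \citet{vc}, the proof of that theorem introduces a ghost sample and randomly exchanges it with the real one. A compact form of this method uses Jensen's inequality and exponential moments; see \citet{portier} for a recent example. For a deviation $\epsilon$, random signs give the exponent $m\epsilon^2/2$, whereas the printed constant corresponds to $2m\epsilon^2$. \citet{devroye} reaches the latter exponent, but counts labelings of $m^2$ points instead of $2m$. \citet{catoni} and \citet{leboeuf} trade these two costs against each other by varying the size of the ghost sample. For $\epsilon\le 1/4$, our count pays neither.

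\paragraph{Related Counting Arguments.}
Our hypotheses pick their samples by rejection sampling \citep{vonneumann}. Summing over subsamples that determine their own hypothesis is familiar from sample compression \citep{littlestone} and from the method of \citet{clarkson}, although those subsamples are small and ours have full size. The expectation we compute is a Shtarkov integral of tilted distributions, of the kind that \citet{grunwald} use to bound risk. We have not seen it bounded by the count given here. We also use the lemmas of \citet{hoeffding} and of \citet{sauer} and \citet{shelah}, and include their usual proofs.

\section{A Theoretical Analysis}

We state the bound in Thm.~\ref{thm:main} and examine its range in Prop.~\ref{prop:false}. All proofs are in Section~\ref{sec:proofs}.

\subsection{Setup}

\paragraph{Key Terms.}
A game is a triple $(X,Y,Z)\sim\mathbb{P}_\theta$. Here $X\in\mathcal{X}$ is what the question-player observes, $Y$ is the goal-object from a finite set $\mathcal{Y}$, and $Z$ is the cooperation label. We encode cooperation as $\mathtt{CP}=0$ and non-cooperation as $\mathtt{NC}=1$. The parameter $\theta$ describes the communication policy and stays fixed. A sample $S=(X_i,Y_i,Z_i)_{i=1}^m$ consists of $m$ independent games. We are given a class $\cO$ of object hypotheses $o:\mathcal{X}\to\mathcal{Y}$ and a class $\cC$ of detectors $c:\mathcal{X}\to\{0,1\}$, and we write
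\[
\cO\Delta\cO=\{x\mapsto\one[o(x)\ne o'(x)] \mid o,o'\in\cO\}.
\]
A \textit{learning rule} assigns a detector $\hat c_S\in\cC$ to each sample. As usual, hypotheses and the map $(S,x)\mapsto\hat c_S(x)$ are measurable. Logarithms are natural.

\paragraph{Error.}
The true error of a detector is $\cer(c)=\mathbf{Pr}(c(X)\ne Z)$. The observed quantities are
\[
\hp_S=\tfrac1m\sum\nolimits_i Z_i,\qquad
\hcer_S(c)=\tfrac1m\sum\nolimits_i\one[c(X_i)\ne Z_i],\qquad
\hoer_S(o)=\tfrac1m\sum\nolimits_i\one[o(X_i)\ne Y_i].
\]
Let $\hoer_S(o\mid z)$ be the object error among the games with label $z$, or $0$ if there are none. The \textit{cooperation gap} is
\begin{equation}\label{eq:gap}
\Delta_S(o)=\hp_S\,\hoer_S(o\mid\mathtt{NC})-(1-\hp_S)\,\hoer_S(o\mid\mathtt{CP})
=\tfrac1m\sum\nolimits_i(2Z_i-1)\,\one[o(X_i)\ne Y_i].
\end{equation}

\subsection{Bounding the Error of the Learned Detector}

\begin{theorem}\label{thm:main}
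Suppose $\cO\Delta\cO\subseteq\cC$, where $\cC$ has VC-dimension $d$ with $1\le d\le 2m$. Let $\hat c_S$ be any learning rule that minimizes $\hcer_S$ over $\cC$. Fix $\delta\in(0,1)$, and if $\delta>1/2$, assume $m\ge51d$. Then, with probability at least $1-\delta$, every pair $o,o'\in\cO$ satisfies
\begin{equation}\label{eq:main}
\cer(\hat c_S)\le\hp_S+\hoer_S(o)-\Delta_S(o')+C,
\qquad C=\frac{4+\sqrt{d\log(2em/d)}}{\delta\sqrt{2m}}.
\end{equation}
Moreover, for every $\delta\in(0,1)$ and without assuming $m\ge 51d$, the same holds with $C$ replaced by
\begin{equation}\label{eq:eps}
\epsilon=\max\Bigl\{\sqrt{\tfrac{B}{2m}},\ \tfrac{2B}{m}\Bigr\},
\qquad B=d\log(2em/d)+\log(1/\delta).
\end{equation}
\end{theorem}

\paragraph{Remarks.}
Eq.~\eqref{eq:main} is the bound of \citet{sicilia}, with the same constant. We deduce it from the version with $\epsilon$, in which $1/\delta$ appears only through its logarithm.

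\paragraph{Interpretation.}
Imagine a referee who knows the goal-object and reports non-cooperation whenever $o'$ misses it. The proof shows that $\hp_S-\Delta_S(o')$ is exactly this referee's sample error. The question-player can imitate the referee by using the guess of $o$ in place of the goal-object, and the imitation is faithful whenever that guess is right.

\paragraph{Comparison to Earlier Proofs.}
This observation replaces the split by cooperation label and both triangle inequalities. The larger saving is in the generalization term. With its citation unfolded, the original proof takes a supremum over $\cC$, introduces a ghost sample by Jensen's inequality, inserts random signs, applies a tail bound and a union bound, and integrates the tail. All of this is replaced by the double count in Lemma~\ref{lem:count}, which sums two geometric series. Both proofs use Markov's inequality and the lemmas of Hoeffding and Sauer--Shelah. The compact form of symmetrization also avoids integrating tails, but it keeps the supremum, Jensen's inequality and the signs. It yields $2\sqrt{B/(2m)}$, which exceeds $C$ for every fixed $d$ and $\delta>1/2$ once $m$ is large.

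\subsection{Analyzing the Sample Size}\label{sec:range}

The printed theorem places no condition on $m$. Some condition is needed.

\begin{prop}\label{prop:false}
For all integers $d>m\ge1$, there are a distribution, classes with $\cO\Delta\cO\subseteq\cC$ and $\cC$ of VC-dimension $d$, hypotheses $o,o'\in\cO$, and a learning rule minimizing $\hcer_S$, such that almost surely
\[
\cer(\hat c_S)=1\qquad\text{and}\qquad\hp_S+\hoer_S(o)-\Delta_S(o')=0 .
\]
\end{prop}

\paragraph{Remarks.}
In this example, Eq.~\eqref{eq:main} fails almost surely whenever $C<1$. Take $m=10^6$. For $d=\lfloor2em\rfloor$ and $\delta=0.01$, we have $d\log(2em/d)\le 2em-d<1$, so $C<0.36$. Thus the condition $d\le2m$, which the original proof uses implicitly through the Sauer--Shelah lemma, cannot be dropped. For $d=m+1$ and $\delta=0.95$, we have $C<0.98$. Thus a further condition is needed for large $\delta$. This second failure is inherited from the constant in the cited textbook theorem.\footnote{Corrections to that theorem and its proof are collected by \citet{vanerven}. We claim no priority for noticing that its constant is too small.} Neither failure affects the use that \citet{sicilia} make of the bound, which concerns large $m$.

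\paragraph{Comparison to the Printed Statement.}
For $m<d$, the printed bound holds in general only if $C\ge1$, and then it is trivial. For $m\ge d$, Thm.~\ref{thm:main} proves it unless both $\delta>1/2$ and $m<51d$. We do not determine where the printed constant is valid inside that window, in which the confidence is below $50\%$. There we have Eq.~\eqref{eq:eps}, and applying the theorem at $\delta=1/2$ gives Eq.~\eqref{eq:main} with $2\delta C$ in place of $C$.

\subsection{Proofs}\label{sec:proofs}

We begin by recalling the two standard facts. The first is Hoeffding's lemma: for $p\in[0,1]$ and $\lambda\ge0$,
\begin{equation}\label{eq:hoeffding}
1-p+pe^{-\lambda}\le e^{-\lambda p+\lambda^2/8}.
\end{equation}
Indeed, the logarithm $\psi(\lambda)$ of the left side has $\psi(0)=0$, $\psi'(0)=-p$, and $\psi''=-\psi'(1+\psi')\le1/4$.

The second is the Sauer--Shelah lemma: if $F\subseteq\{0,1\}^n$ has VC-dimension at most $d$ and $0<t\le1$, then
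\begin{equation}\label{eq:sauer}
|F|\le t^{-d}(1+t)^n .
\end{equation}
If $n=0$ or $d=0$, then $|F|\le1$. Otherwise, $|F|$ is the number of strings of length $n-1$ with an extension in $F$, plus the number with two extensions. These families have dimension at most $d$ and $d-1$, so induction gives $|F|\le(t^{-d}+t^{1-d})(1+t)^{n-1}$.

\paragraph{Theorem~\ref{thm:main}.}
Write $g(S)=\cer(\hat c_S)-\hcer_S(\hat c_S)$. The following lemma contains the double count.

\begin{lemma}\label{lem:count}
If $m\ge4d$ and $0<\lambda\le1$, then every learning rule satisfies
\[
\E\bigl[e^{m(\lambda g(S)-\lambda^2/8)}\bigr]\le(2em/d)^d .
\]
\end{lemma}

\begin{proof}
Draw an infinite stream of independent games from $\mathbb{P}_\theta$, and \textit{mark} each one independently with probability $q=1-e^{-\lambda}$. A detector $c$ discards the marked games that it misclassifies and keeps all others. Let $I(c)$ be the set of positions of the first $m$ games it keeps. For a set $I$ of $m$ positions, let $S_I$ list the games at those positions in order. Call $I$ \textit{stable} if $I(\hat c_{S_I})=I$, and let $N$ be the number of stable sets.

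\textit{Counting by positions.} Fix $I$ and condition on $S_I$. Let $p$ and $r$ be the true error and the sample error of $\hat c_{S_I}$. The set $I$ is stable exactly when its $mr$ misclassified games are unmarked, and the $\max I-m$ games that it skips are all marked and misclassified. This has conditional probability $e^{-\lambda mr}(qp)^{\max I-m}$. Each $S_I$ is distributed as $S$, so the law of $(p,r)$ does not depend on $I$. Also, $I$ is specified by the numbers of positions skipped just before each of its $m$ elements, so $\sum_I x^{\max I-m}=(1-x)^{-m}$ for $0\le x<1$. Summing over $I$ and applying Eq.~\eqref{eq:hoeffding},
\[
\E[N]=\E\bigl[e^{-\lambda mr}(1-qp)^{-m}\bigr]\ge\E\bigl[e^{m(\lambda g(S)-\lambda^2/8)}\bigr].
\]

\textit{Counting by labelings.} Let $G$ be the number of marked games before the $m$-th unmarked one. Unmarked games are always kept, so $I(c)$ depends on $c$ only through its labels on these $G$ games. Every stable set has the form $I(c)$, so Eq.~\eqref{eq:sauer} gives $N\le t^{-d}(1+t)^G$. Take $t=d/(2m)\le1/8$, for which
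\[
1-(e^\lambda-1)t\ \ge\ 1-\tfrac74t\ \ge\ 1-2t+2t^2\ \ge\ e^{-2t}.
\]
Since $G$ is a sum of $m$ independent geometric variables,
\[
\E[N]\le t^{-d}\Bigl(\sum_{k\ge0}(1-q)q^k(1+t)^k\Bigr)^{m}
=t^{-d}\bigl(1-(e^\lambda-1)t\bigr)^{-m}\le t^{-d}e^{2tm}=(2em/d)^d. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\textit{The observed terms.} Fix any $S$, $o$ and $o'$, and put $W_i=\one[o'(X_i)\ne Y_i]$. By Eq.~\eqref{eq:gap},
\[
\hp_S-\Delta_S(o')=\tfrac1m\sum\nolimits_i(Z_i+W_i-2Z_iW_i)=\tfrac1m\sum\nolimits_i\one[W_i\ne Z_i].
\]
The detector $c=\one[o'\ne o]$ lies in $\cC$, and $c(X_i)=W_i$ whenever $o(X_i)=Y_i$. Hence
\[
\hcer_S(\hat c_S)\le\hcer_S(c)\le\hp_S-\Delta_S(o')+\hoer_S(o).
\]
It remains to bound $g(S)$, which does not involve $o$ or $o'$ and never exceeds $1$.

\textit{The generalization term.} We show that $\mathbf{Pr}(g(S)>\epsilon)\le\delta$, and may assume $\epsilon<1$. Then $m\ge4d$, because $1/4<d/m\le2$ would give $B/m\ge\frac14\log(8e)>\frac12$; here we use that $u\log(2e/u)$ increases on $(0,2]$. Take $\lambda=\min\{4\epsilon,1\}$, so that
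\[
\lambda\epsilon-\lambda^2/8\ge\lambda\epsilon/2=\min\{2\epsilon^2,\epsilon/2\}\ge B/m .
\]
Lemma~\ref{lem:count} and Markov's inequality give $\mathbf{Pr}(g(S)>\epsilon)\le(2em/d)^de^{-B}=\delta$.

\textit{The printed constant.} We may assume $C<1$, and we check that $\epsilon\le C$. With $\eta=\max\{\delta,1/2\}$,
\[
2m\eta^2C^2\ge(\eta/\delta)^2\bigl(16+d\log(2em/d)\bigr)\ge4/\delta^2+d\log(2em/d)\ge B .
\]
So $\sqrt{B/(2m)}\le\eta C\le C$. If $\delta\le1/2$, this also gives $2B/m\le C^2\le C$. If $\delta>1/2$ and $m\ge51d$, then $B/m\le\frac dm\log\frac{4em}{d}\le\frac1{51}\log(204e)<\frac18$, and so $2B/m\le\sqrt{B/(2m)}\le C$.
\end{proof}

\paragraph{Proposition~\ref{prop:false}.}
The example lets the learner memorize the sample and be wrong everywhere else.

\begin{proof}
Let $X$ be uniform on $[0,1]$, let $Y=0$, and let $Z=z(X)$ with $z(x)=\one[x\le1/2]$. Take $\mathcal{Y}=\{0,1\}$ and $\cO=\{o,o'\}$ with $o=0$ and $o'=z$. Then $\cO\Delta\cO=\{0,z\}$, $\hoer_S(o)=0$, and $\Delta_S(o')=\hp_S$.

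For finite $T\subseteq[0,1]$, let $c_T$ be the detector that agrees with $z$ exactly on $T$. Put $\cC=\{0,z\}\cup\{c_T : |T|<d\}$. Any $d$ points are shattered, using $z$ and the $c_T$. On $d+1$ points, there are $d+1$ labelings that differ from $z$ in exactly one place, and only the detector $0$ can produce one of them. So $\cC$ has VC-dimension $d$.

Since $m<d$, we may take $\hat c_S=c_{\{X_1,\dots,X_m\}}$. It has sample error $0$ and true error $1$.
\end{proof}

\paragraph{Remarks.}
The two numerical failures in Section~\ref{sec:range} do not depend on how ties are broken. Flip each label $Z$ independently with probability $0.001$. Some $c_T$ still fits the sample, while with probability above $0.99$ neither $0$ nor $z$ does and fewer than $0.2\%$ of the labels are flipped. Every minimizer then has true error $0.999$, and the observed terms sum to less than $0.002$.

\section{Conclusion}

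The bound of \citet{sicilia} follows from imitating a referee who knows the goal-object and from counting stable samples. The count uses nothing about dialogue or about minimizing error. Taking $\lambda=4\epsilon$ in Lemma~\ref{lem:count} shows that, for $m\ge4d$ and any $0<\epsilon\le1/4$, every learning rule with values in a class of VC-dimension $d$ overfits by more than $\epsilon$ with probability at most $(2em/d)^de^{-2m\epsilon^2}$. It can therefore replace symmetrization in other arguments that need a one-sided VC bound.

\end{document}
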